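\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{The Power of Depth for Level Sets of Arbitrary Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eldan and Shamir proved that certain functions of the Euclidean norm are hard for $2$-layer neural networks. We show that the norm can be replaced by \emph{any} $\mathrm{poly}(d)$-Lipschitz function on $\R^d$ that has a well, meaning a point where it is smaller by a constant than on a surrounding shell. For all but a vanishing fraction of the levels, the smoothed indicator of the sublevel set requires width $\exp(\Omega(d^{1/3}))$ to be approximated to constant accuracy under a suitable distribution. No symmetry, convexity or product structure is assumed, and the weights are unrestricted. In particular, every $2$-layer ReLU network with such a well becomes hard for $2$-layer networks once two neurons are placed on top of it. The exponent $1/3$ cannot be raised above $1/2$. The proof is a variational argument on Fourier entropy.
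\end{abstract}

\section{Introduction and Main Result}

A third layer can make a neural network exponentially smaller. This was shown by \citet{ES}, for a target that first computes the Euclidean norm of its input and then applies a univariate function to it. The target is a signed sum of thin shells, bounded by level sets of the norm.

Their proof uses the roundness of these shells throughout. The Fourier transform of a $2$-layer network lives on a few lines, and rotation invariance prevents the transform of the target from concentrating near them. The later separations that we know of also rely on a special structure in the target, such as rotation invariance, a product form or a hidden parity. One could therefore suspect that depth helps only for carefully designed shapes, and that the irregular level sets met in practice are often easy.

In this paper we ask: \emph{Which functions can take the place of the norm?} Some cannot, since the level sets of a single neuron are halfspaces. We show that it is enough for the level sets to close up around a point.

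\begin{assumption}[Well]\label{as:well}
The function $\phi:\R^d\to\R$ is $L$-Lipschitz, $\phi(0)=0$, and $\phi(x)\ge1$ whenever $\frac12\le\norm{x}\le1$.
\end{assumption}

The sublevel sets of such a function may be non-convex, disconnected and of any topology. Given an integer $N\ge2$ and $i\in\{1,\dots,N-1\}$, a \emph{threshold of $\phi$ at level $i$} is a measurable function $g_i:\R^d\to[0,1]$ that equals $1$ where $\phi\le i/N$ and $0$ where $\phi\ge(i+1)/N$. The main example is the ramp
\begin{equation}\label{eq:ramp}
g_i(x)=\big[i+1-N\phi(x)\big]_+-\big[i-N\phi(x)\big]_+,
\end{equation}
where $[z]_+=\max\{z,0\}$ is the ReLU. By a \emph{$2$-layer network of width $k$} we mean any function
\[
f(x)=\sum_{j=1}^k f_j(\inner{v_j,x}),
\]
where $v_j\in\R^d$ and the $f_j:\R\to\R$ are Borel functions of at most polynomial growth. This is the class treated by \citet{ES}. Each neuron may have its own activation, and no parameter is bounded.

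\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $d>C$, let $\phi$ satisfy Assumption~\ref{as:well}, let $g_1,\dots,g_{N-1}$ be thresholds of $\phi$, and put $n=dLN$. For all but at most $Cd\log n$ indices $i$, there is a probability measure $\mu_i$ on $\R^d$ such that every $2$-layer network $f$ of width at most $n^{-C}\exp(c\,d^{1/3})$ satisfies
\[
\E_{x\sim\mu_i}\big(f(x)-g_i(x)\big)^2\ \ge\ \tfrac15 .
\]
\end{theorem}

The constant function $\frac12$ has error at most $\frac14$, so these networks do little better than a constant. If $L=\mathrm{poly}(d)$ and $N=d^2$, the exceptional levels form a fraction $O(\log(d)/d)$ of all levels, and the others require width $\exp(\Omega(d^{1/3}))$.

The well need only exist within a subspace. This gives a statement with no geometric hypothesis, in which it suffices that the value at the center is exponentially rare.

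\begin{theorem}\label{thm:rare}
Let $\phi:\R^d\to\R$ be $L$-Lipschitz with $L\ge1$ and $\phi(0)=0$. Let
\[
p=\sup_{1/2\le r\le1}\Pr\big(\phi(r\theta)<2\big),
\]
where $\theta$ is uniform on the unit sphere. If $m$ is an integer with $C<m\le d$ and $p<(3L)^{-m}$, then the conclusion of Thm.~\ref{thm:main} holds with $n=mLN$, at most $Cm\log n$ exceptions, and the width bound $n^{-C}\exp(c\,m^{1/3})$.
\end{theorem}

Sec.~\ref{sec:sketch} outlines the argument and Sec.~\ref{sec:proof} gives the proofs. We first record some consequences and limitations.

\begin{remark}[Depth separation]
If $\phi$ is a $2$-layer ReLU network with $w$ neurons, then (\ref{eq:ramp}) is a $3$-layer network with $w+2$ hidden neurons. So every polynomial-size $2$-layer ReLU network with a $\mathrm{poly}(d)$-Lipschitz well yields a depth separation. For any other activation satisfying Assumption~1 of \citet{ES}, $O(N)$ neurons approximate the ramp to any fixed accuracy, with the same consequence.
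\end{remark}

\begin{remark}[Arbitrary sets]
Let $S$ be any subset of the ball of radius $\frac14$ that contains the origin. For $0<r\le\frac14$, the function $\mathrm{dist}(x,S)/r$ satisfies Assumption~\ref{as:well} with $L=1/r$. Thus most neighborhoods of $S$ are hard, already among those of radius at most $r=1/\mathrm{poly}(d)$.
\end{remark}

\begin{remark}[Star bodies]
If $\phi$ is positively homogeneous, no level has to be excluded. Let $g:\R^d\to[0,1]$ equal $1$ on $\{\phi\le1\}$ and $0$ on $\{\phi\ge1+1/N\}$. Then $x\mapsto g(Nx/i)$ is a threshold at level $i$, for every $i$. Hence the lower bound applies to $g$ itself once $N-1>Cd\log n$.
\end{remark}

\begin{remark}[The exponent and the measure]
The width $e^{\Omega(d)}$ of \citet{ES} does not extend to all wells. For $\phi(x)=2\sqrt d\,\norm{x}_\infty$ and $N=\mathrm{poly}(d)$, width $\exp(O(\sqrt d\log\log d))$ suffices for every ramp and every measure (Appendix~\ref{sec:cube}). The best exponent in Thm.~\ref{thm:main} therefore lies between $1/3$ and $1/2$, and we do not determine it. The measures $\mu_i$ in Thm.~\ref{thm:main} are mixtures of Gaussians. They are obtained by duality and are not explicit.
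\end{remark}

\subsection*{Related Work}

The result of \citet{ES} has been extended to several other targets. \citet{SS} treat indicators of balls and ellipsoids, and functions of the $\ell_1$ norm, at inverse polynomial accuracy. \citet{Daniely} treats functions of an inner product on a product of spheres, with exponentially bounded weights. \citet{VJOB}, whose motivation is closest to ours, replace radial targets by oscillatory ones that factor over the coordinates.

Other work improves the input distribution or the regularity of the target. \citet{SES} and \citet{SRV} study $O(1)$-Lipschitz targets, \citet{BGO} Gaussian inputs, and \citet{ZR} compactly supported product distributions with unrestricted weights. \citet{Safran} separates all adjacent depths for ReLU networks. The lower bounds in these papers are often exponential in $d$, and so larger than ours, but each is proved for a structured family of targets. In Thm.~\ref{thm:main} the inner function is given to us, and we know nothing about its Fourier transform. We are not aware of an earlier superpolynomial lower bound in this generality.

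Our proof passes through the $\ell_1$ norm of the Fourier coefficients, which was brought into the subject by \citet{Barron}. \citet{LGMRA} used the radial example to show that functions with small Barron norm are not closed under composition. For sets with a coordinate structure, lower bounds on such norms are available from communication complexity \citep{Razborov,LS}. The idempotent theorem \citep{Cohen,GS} describes the exactly $\{0,1\}$-valued functions of small Fourier norm, but it does not cover approximation with constant error.

Several ingredients below are borrowed. Bounding a trace norm through rank is standard \citep{LS}, and \citet{ZR} use a related rank argument to handle unrestricted weights. Our choice of coordinates is in the spirit of the maximal Gaussian measure position of \citet{Bobkov}. Testing a second derivative in the scale against Poincar\'e-type inequalities goes back at least to \citet{CFM}. The double commutator identity we use is the IMS localization formula \citep{CFKS}. Controlling changes of entropy by a commutator with the logarithm of a density appears in work on entangling rates \citep{VMV}.

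\section{Proof Sketch}\label{sec:sketch}

Suppose that a threshold can be approximated by a narrow network under every measure. By duality, smoothing and sampling, it can then be approximated \emph{uniformly} by a trigonometric polynomial $F$ on a torus, whose set of frequencies $\Lambda$ has at most $e^{\tau}$ elements, with $\tau\ll d^{1/3}$. This polynomial is large on a set $E$ and small outside a slightly larger set $E'$.

We cannot compute the Fourier transform of $E$, so we measure its size indirectly. Among the functions $\psi$ of unit $L_2$ norm that vanish outside $E$, we minimize the Shannon entropy of $|\hat\psi|^2$, and call the infimum $H(E)$. It is nonnegative, and it is $O(d\log n)$ for the innermost sublevel set, which contains a small ball. The main step shows that the existence of $F$ forces
\[
H(E')\le H(E)-c .
\]
This can happen at only $O(d\log n)$ levels, which proves the theorem.

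To lower the entropy, we start from a nearly optimal $\psi$ and split its spectrum into two overlapping parts by Fourier multipliers. This gains a constant amount of entropy, but the parts no longer vanish outside $E$. A multiplier that changes by at most $\kappa$ under every shift in $\Lambda$ commutes with $F$ up to $O(\kappa)$, so only $O(\kappa^2)$ of the mass leaves $E'$. We remove this mass with a smooth function of $F$. Since $F$ has few frequencies, this costs only $O(\tau\kappa^2)$ in entropy.

It remains to find a slowly varying multiplier that is far from constant on the spectrum of $\psi$. Here the dimension enters. We convolve the spectrum with a Gaussian whose covariance solves a minimization problem. The optimality conditions imply that some translate of the resulting log-density has variance at least $d/8$. Adding a short random walk on $\Lambda$ beforehand ensures that the log-density changes by at most $\tau$ under shifts in $\Lambda$. After normalization we get $\kappa=O(\tau/\sqrt d)$. The cost is then $O(\tau^3/d)$, which is below the gain when $\tau\ll d^{1/3}$.

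\section{Preliminaries}

The letters $c,C$ denote positive universal constants that may change from line to line, and $d$ is always larger than a universal constant. We write $B_r$ for the closed Euclidean ball of radius $r$ about the origin. The letter $Z$ denotes a standard Gaussian vector in $\R^d$, independent of everything else.

\textbf{The Torus.} We identify $\T=\R^d/(2\pi\Z)^d$ with $[-\pi,\pi)^d$ and give it the uniform probability measure. Fourier coefficients are $\hat\psi(\xi)=\int_\T\psi(x)e^{-i\inner{\xi,x}}dx$ for $\xi\in\Z^d$. The Wiener norm $\norm{h}_W=\sum_\xi|\hat h(\xi)|$ is submultiplicative and bounds $\sup|h|$. Unmarked norms of functions and operators refer to $L_2(\T)$.

\textbf{Fourier Entropy.} The \emph{spectrum} of a nonzero, complex-valued $\psi\in C^\infty(\T)$ is the probability distribution $\rho_\psi=|\hat\psi|^2/\norm{\psi}^2$ on $\Z^d$. It has moments of all orders. Let $H(\psi)$ be its Shannon entropy. For $E\subseteq\T$ with nonempty interior, put
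\[
H(E)=\inf\{H(\psi):\ 0\ne\psi\in C^\infty(\T),\ \psi=0\text{ outside }E\}\ \ge\ 0 .
\]
Enlarging $E$ cannot increase $H(E)$. For $r\le1$, a product of bumps on the cube inscribed in $B_r$ has a spectrum with second moment at most $Cd^2/r^2$. A distribution on $\Z^d$ with second moment $M$ has entropy at most $\frac d2\log\big(2\pi e(\frac Md+\frac1{12})\big)$. Hence
\begin{equation}\label{eq:ball}
H(B_r)\le Cd\log(d/r).
\end{equation}

\textbf{Multipliers.} A function on $\T$ acts on $C^\infty(\T)$ by pointwise multiplication, provided it is smooth. A function $m:\Z^d\to\R$ of polynomial growth acts by $\widehat{m\psi}=m\hat\psi$. We write $[S,T]=ST-TS$. Given a finite symmetric set $\Lambda\subset\Z^d$, we call $m$ \emph{$s$-slow} if $|m(\xi+\lambda)-m(\xi)|\le s$ for all $\xi\in\Z^d$ and $\lambda\in\Lambda$.

\textbf{Gaussian Smoothing.} Let $X$ be a random vector with moments of all orders, and let $\Sigma\succ0$. Write $e^{-\Phi}$ for the density of $Y=X+\Sigma^{1/2}Z$, and $\mathsf h(\Sigma)$ for its differential entropy. Then $\E\nabla\Phi(Y)=0$, and the Fisher matrix of $Y$ is
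\[
J(\Sigma)=\E\,\nabla\Phi(Y)\nabla\Phi(Y)^\top=\E\,\nabla^2\Phi(Y).
\]
Its trace does not increase when an independent vector is added to $Y$. For $\Sigma=I$ we have $\nabla\Phi(Y)=\E[Z\mid Y]$. We use de Bruijn's identity in matrix form \citep{PV} and its second-order version \citep{Villani}:
\begin{equation}\label{eq:bruijn}
\nabla_\Sigma\,\mathsf h(\Sigma)=\tfrac12J(\Sigma),\qquad
\frac{d^2}{dt^2}\mathsf h(tI)=-\tfrac12\,\E\norm{\nabla^2\Phi(Y)}_{HS}^2 .
\end{equation}
In the second formula $\Phi$ and $Y$ correspond to $\Sigma=tI$. We also use the Gaussian Poincar\'e inequality in $L_4$ \citep{Pisier}:
\begin{equation}\label{eq:l4}
\E\big(u(Z)-\E u(Z)\big)^4\le C\,\E\norm{\nabla u(Z)}^4 .
\end{equation}

\section{Proof of Thm.~\ref{thm:main}}\label{sec:proof}

\subsection{Constructions}

Rescaling the input preserves width, so we replace $\phi(x)$ and $g_i(x)$ by $\phi(dx)$ and $g_i(dx)$. Now $\phi$ is $dL$-Lipschitz, and $\phi(x)\ge1$ for $\frac1{2d}\le\norm{x}\le\frac1d$. Assumption~\ref{as:well} forces $L\ge2$, so $n\ge4d$. Put $B=B_{1/d}$, viewed also as a subset of $\T$, and for $i\ge1$ let
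\[
U_i=\big\{x\in B:\ \phi(x)\le(i-\tfrac12)/N\big\}.
\]
These sets increase with $i$. We have $B_{1/(2n)}\subseteq U_1$, and $U_i\subseteq B_{1/(2d)}$ for $i\le N$.

Let $\epsilon=n^{-2}$ and $G_i(x)=\E\,g_i(x+\epsilon Z)$. With probability at least $0.99$ we have $\norm{Z}\le10\sqrt d$, and then the noise changes $\phi$ by at most $1/(2N)$. Hence
\begin{equation}\label{eq:G}
G_i\ge0.99\ \text{ on }U_i,\qquad G_i\le0.01\ \text{ on }B\setminus U_{i+2}.
\end{equation}
Let $A=\exp(c\,d^{1/3})$, with a small constant $c$ to be fixed later. Let $\cA$ be the convex set of real $e^A$-Lipschitz functions $h$ on $\T$ with $\norm{h}_W\le A$.

\begin{definition}
An index $i\le N-1$ is \emph{easy} if $\sup_B|h-G_i|\le0.48$ for some $h\in\cA$.
\end{definition}

\begin{definition}
A real trigonometric polynomial $F$ \emph{separates} a pair of sets $E\subseteq E'$ if $|F|\le2$ on $\T$, $F\ge0.505$ on $E$, and $F\le0.495$ on $\T\setminus E'$.
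\end{definition}

\subsection{Key Lemmas}

The following four lemmas are proved in Appendix~\ref{sec:technical}. The first converts a network with arbitrary weights into a member of $\cA$. Let $\nu_0$ be the law of the difference of two independent uniform points of $[0,\pi]^d$, and let $\Theta(x)=\prod_j(1-|x_j|/\pi)$.

\begin{lemma}\label{lem:ridge}
Let $f$ be a $2$-layer network of width $k$, where $1\le k\le n^{-C}A$, and let $\tilde f(x)=\E f(x+\epsilon Z)$. Suppose that $\E f(\epsilon Z)^2\le36$ and $\int\tilde f^2d\nu_0\le36$. Then $\sup_B|h-\Theta\tilde f|\le0.001$ for some $h\in\cA$.
\end{lemma}

The second replaces a small Wiener norm by a small number of frequencies.

\begin{lemma}\label{lem:sparse}
If $i$ is easy, then some trigonometric polynomial with at most $A^C$ frequencies separates the pair $U_i\subseteq U_{i+2}$.
\end{lemma}

The third says that slow multipliers nearly commute with smooth functions of such a polynomial.

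\begin{lemma}\label{lem:comm}
Let $F$ be a real trigonometric polynomial with frequencies in $\Lambda$ and $|F|\le2$, and let $\eta\in C^\infty(\R)$. If $r\le3$ and $m_j$ is $s_j$-slow for $j=1,\dots,r$, then
\[
\big\|[m_1,[\dots,[m_r,\eta(F)]\dots]]\big\|\le C_\eta\,s_1\cdots s_r,
\]
where $C_\eta$ depends only on $\eta$.
\end{lemma}

The fourth says that a function with small support has a spectrum that is smooth above the scale of the lattice.

\begin{lemma}\label{lem:fisher}
Let $0\ne\psi\in C^\infty(\T)$ vanish outside $B$, and let $\xi\sim\rho_\psi$. Then the Fisher matrix of $\xi+d^{1/4}Z$ has trace at most $1/d$.
\end{lemma}

\subsection{Sparse Separation Lowers the Fourier Entropy}

\begin{proposition}\label{prop:drop}
There is a universal constant $c_0>0$ with the following property. Let $E\subseteq E'\subseteq B$, where $E$ has nonempty interior. If a trigonometric polynomial $F$ with at most $\exp(c_0d^{1/3})$ frequencies separates this pair, then $H(E')\le H(E)-c_0$.
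\end{proposition}

Let $\Lambda$ be the set of frequencies of $F$, which is symmetric, and put
\[
\tau=\log(d|\Lambda|)\le2c_0d^{1/3},\qquad\kappa=\tau/\sqrt d .
\]
Let $W$ be a sum of $K$ independent uniform elements of $\Lambda$, where $\Pr(K=j)=(1-\frac1d)d^{-j}$ for $j\ge0$. Its law $P_W$ satisfies $P_W=(1-\frac1d)\delta_0+\frac1dP_W*\mathrm{Unif}(\Lambda)$. Therefore
\begin{equation}\label{eq:walk}
P_W(0)\ge1-\tfrac1d,\qquad P_W(w+\lambda)\ge e^{-\tau}P_W(w)\quad(w\in\Z^d,\ \lambda\in\Lambda).
\end{equation}
In particular, if a positive function is convolved with $P_W$, then the logarithm of the result changes by at most $\tau$ under shifts in $\Lambda$.

We begin by constructing the multiplier that splits the spectrum.

\begin{lemma}\label{lem:var}
Let $0\ne\psi\in C^\infty(\T)$ vanish outside $B$, and let $\xi\sim\rho_\psi$. There is a $C\kappa$-slow function $\omega:\Z^d\to[\frac\pi6,\frac\pi3]$ with $\Var\omega(\xi)\ge c$.
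\end{lemma}

\begin{proof}
Let $X=\xi+W$, with independent summands. With $\mathsf h$ and $J$ defined for this $X$, consider
\[
\Gamma(\Sigma)=\mathsf h(\Sigma)-\tfrac14\log\det\Sigma\qquad\text{on the set }\{\Sigma\succeq\sqrt d\,I\}.
\]
Since $\mathsf h(\Sigma)\ge\frac12\log\det(2\pi e\Sigma)$, the function $\Gamma$ tends to infinity at infinity. So it has a minimizer $\Sigma$. Adding a positive semidefinite matrix to $\Sigma$ cannot decrease $\Gamma$, and hence (\ref{eq:bruijn}) gives $J(\Sigma)\succeq\frac12\Sigma^{-1}$. On the other hand, $X+\Sigma^{1/2}Z$ is distributed as $\xi+d^{1/4}Z$ plus an independent vector, so $J(\Sigma)\preceq I/d$ by Lemma~\ref{lem:fisher}. Thus $\Sigma\succeq\frac d2I$. The minimizer is therefore interior, and $J(\Sigma)=\frac12\Sigma^{-1}$.

Let $X'=\Sigma^{-1/2}X$, and let $e^{-\Phi}$ be the density of $Y=X'+Z$. In these coordinates,
\begin{equation}\label{eq:first}
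\E\nabla\Phi(Y)=0,\qquad\E\nabla^2\Phi(Y)=\tfrac12I,\qquad\E\norm{\nabla\Phi(Y)}^2=\tfrac d2 .
\end{equation}
Up to an additive constant, $\Gamma(t\Sigma)$ is the entropy of $X'+\sqrt tZ$ minus $\frac d4\log t$. Its second derivative at $t=1$ is nonnegative, so (\ref{eq:bruijn}) also gives
\begin{equation}\label{eq:second}
\E\norm{\nabla^2\Phi(Y)}_{HS}^2\le\tfrac d2 .
\end{equation}

Define $D(x,z)=\Phi(x+z)-\E\Phi(x+Z)$. Expand it in Hermite polynomials of $z$ as $\sum_{j\ge1}D_j(x,z)$, where $D_j$ is the component of degree $j$, and put $e_j=\E D_j(X',Z)^2$. By (\ref{eq:first}) and (\ref{eq:second}),
\[
\sum_j j\,e_j=\tfrac d2,\qquad\sum_j j(j-1)e_j\le\tfrac d2 .
\]
Subtracting the second sum from twice the first yields
\[
2e_1+2e_2\ \ge\ \sum_j j(3-j)e_j\ \ge\ \tfrac d2 .
\]
By (\ref{eq:first}), the average of $D_1(X',z)$ over $X'$ is $0$. The average of $D_2(X',z)$ is $\frac14(\norm{z}^2-d)$, whose Gaussian second moment is $d/8$. Components of different degrees are orthogonal, so
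\begin{equation}\label{eq:var}
\E_Z\Var_{X'}D(X',Z)\ \ge\ e_1+e_2-\tfrac d8\ \ge\ \tfrac d8 .
\end{equation}

Next we truncate. By (\ref{eq:l4}), the identity $\nabla\Phi(Y)=\E[Z\mid Y]$ and Jensen's inequality,
\[
\E D(X',Z)^4\le C\,\E\norm{Z}^4\le Cd^2 .
\]
Let $\bar D$ be $D$ clipped to $[-M\sqrt d,M\sqrt d]$. For a large universal $M$ we have $\E(D-\bar D)^2\le\E D^4/(M^2d)\le d/32$. By (\ref{eq:var}) and the triangle inequality, $\E_Z\Var_{X'}\bar D\ge d/32$. Fix $z$ with $\Var\bar D(X',z)\ge d/32$, and set
\[
\omega(u)=\frac\pi4+\frac\pi{12}\cdot\frac{\bar D(\Sigma^{-1/2}u,z)}{M\sqrt d},\qquad u\in\Z^d .
\]
By (\ref{eq:walk}), $\Phi$ changes by at most $\tau$ under shifts in $\Sigma^{-1/2}\Lambda$, so $\omega$ is $C\kappa$-slow. Finally, $\Var\omega(X)\ge c$, the function $\omega$ is bounded, and $\Pr(X\ne\xi)\le1/d$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drop}]
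Suppose that $H(E)<H(E')+c_0$, where $c_0\le1$. Choose a smooth $\psi$ that vanishes outside $E$, with $\norm{\psi}=1$ and $H(\psi)<H(E')+c_0$. None of the constants $c,C$ below depends on $c_0$.

Fix a smooth real function $\eta$ that equals $\pi/2$ on $(-\infty,0.495]$ and $0$ on $[0.505,\infty)$. Put $a=\cos\eta(F)$ and $b=\sin\eta(F)$. Then
\[
a^2+b^2=1,\qquad a\psi=\psi,\qquad b\psi=0,\qquad a=0\text{ outside }E',
\]
and Lemma~\ref{lem:comm} applies to both $a$ and $b$.

Let $\rho_0$ be the probability distribution on $\Z^d$ proportional to $e^{-\norm{\xi}}$, and define
\[
\tilde\rho=P_W*\big((1-\tfrac1d)\rho_\psi+\tfrac1d\rho_0\big),\qquad Q=-\log\tilde\rho-H(E').
\]
The multiplier $Q$ is bounded below and grows at most linearly. It is $\tau$-slow, and so are its positive and negative parts $Q_+,Q_-\ge0$. Since $\tilde\rho\ge(1-\frac1d)^2\rho_\psi$,
\begin{equation}\label{eq:small}
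\inner{\psi,Q\psi}\le c_0+3/d .
\end{equation}
For every smooth $\chi\ne0$ that vanishes outside $E'$,
\begin{equation}\label{eq:pos}
\inner{\chi,Q\chi}=\norm{\chi}^2\big(H(\chi)-H(E')+\KL(\rho_\chi\,\|\,\tilde\rho)\big)\ \ge\ \norm{\chi}^2\KL(\rho_\chi\,\|\,\tilde\rho)\ \ge\ 0,
\end{equation}
where $\KL$ is the relative entropy.

\emph{Step 1: $\norm{Q_-\psi}\le C\tau$.} Let $\chi=aQ_-\psi$. Since $a\psi=\psi$,
\[
\inner{\chi,Q\psi}=\inner{Q_-\psi,Q\psi}+\inner{Q_-\psi,[a,Q]\psi},
\]
and therefore $|\inner{\chi,Q\psi}|\ge\norm{Q_-\psi}^2-C\tau\norm{Q_-\psi}$. Since $Q_+Q_-=0$,
\[
\inner{\chi,Q\chi}\le\inner{\chi,Q_+\chi}=\inner{\chi,[Q_+,a]Q_-\psi}\le C\tau\norm{Q_-\psi}^2 .
\]
By (\ref{eq:pos}), $Q$ defines a nonnegative form on the span of $\chi$ and $\psi$. The Cauchy--Schwarz inequality for this form, with (\ref{eq:small}), gives $|\inner{\chi,Q\psi}|\le C\sqrt\tau\,\norm{Q_-\psi}$. As $\tau\ge1$, the two bounds on $|\inner{\chi,Q\psi}|$ prove the claim.

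\emph{Step 2: the cost of splitting and cutting.} Take $\omega$ from Lemma~\ref{lem:var}, and put
\[
m_1=\cos\omega,\qquad m_2=\sin\omega,\qquad\chi_j=a\,m_j\psi\quad(j=1,2).
\]
Both $\chi_j$ are smooth and vanish outside $E'$. Because $a^2+b^2=1$,
\[
R:=aQa+bQb-Q=-\tfrac12\big([a,[a,Q]]+[b,[b,Q]]\big).
\]
The first expression shows that $\inner{\psi,R\psi}=0$. The second shows that $R$ is bounded, and by the Leibniz rule and Lemma~\ref{lem:comm} it gives $\norm{[\omega,[\omega,R]]}\le C\kappa^2\tau$. Moreover,
\[
m_1Rm_1+m_2Rm_2=\tfrac12\big(e^{i\omega}Re^{-i\omega}+e^{-i\omega}Re^{i\omega}\big).
\]
By Taylor's formula for $t\mapsto e^{it\omega}Re^{-it\omega}$, this differs from $R$ by at most $\frac12\norm{[\omega,[\omega,R]]}$ in norm. Hence
\begin{equation}\label{eq:R}
\sum_j\inner{m_j\psi,R\,m_j\psi}\le C\kappa^2\tau .
\end{equation}

The parts removed by the cutoff are $b\,m_j\psi=S_j\psi$, where $S_j=[b,m_j]$. Lemma~\ref{lem:comm} gives $\norm{S_j}\le C\kappa$ and $\norm{[Q_-,S_j]}\le C\kappa\tau$. With Step~1 we get $\norm{Q_-S_j\psi}\le C\kappa\tau$, and so
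\begin{equation}\label{eq:S}
-\inner{S_j\psi,QS_j\psi}\le\inner{S_j\psi,Q_-S_j\psi}\le C\kappa^2\tau .
\end{equation}
Now $aQa=Q+R-bQb$ and $m_1Qm_1+m_2Qm_2=Q$. Combining (\ref{eq:small}), (\ref{eq:R}) and (\ref{eq:S}), we obtain
\begin{equation}\label{eq:cost}
\inner{\chi_1,Q\chi_1}+\inner{\chi_2,Q\chi_2}\ \le\ c_0+\frac3d+\frac{C\tau^3}d .
\end{equation}

\emph{Step 3: the gain.} Take expectations under $\rho_\psi$. We have $m_1^2\in[\frac14,\frac34]$. On $[\frac\pi6,\frac\pi3]$ the derivative of $\cos^2$ is at most $-\frac{\sqrt3}2$, so $\Var(m_1^2)\ge\frac34\Var\omega\ge c$. The spectrum of $m_1\psi$ is $m_1^2\rho_\psi/\E m_1^2$. Its $\ell_1$ distance from $\rho_\psi$ is
\[
\frac{\E|m_1^2-\E m_1^2|}{\E m_1^2}\ \ge\ \Var(m_1^2)\ \ge\ c .
\]
Next, $\norm{\chi_1-m_1\psi}=\norm{[a,m_1]\psi}\le C\kappa\le Cd^{-1/6}$, and $\norm{\tilde\rho-\rho_\psi}_{\ell_1}\le4/d$. For large $d$ it follows that $\norm{\chi_1}^2\ge\frac15$ and $\norm{\rho_{\chi_1}-\tilde\rho}_{\ell_1}\ge c$. By Pinsker's inequality and (\ref{eq:pos}), the left side of (\ref{eq:cost}) is at least a universal constant $c_1>0$.

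We conclude that $c_1\le c_0+3/d+Cc_0^3$. This is false when $c_0$ is small and $d$ is large.
\end{proof}

\subsection{Finishing the Proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Choose the constant in $A=\exp(c\,d^{1/3})$ so that the bound $A^C$ of Lemma~\ref{lem:sparse} is at most $\exp(c_0d^{1/3})$. By Proposition~\ref{prop:drop}, every easy $i$ satisfies $H(U_{i+2})\le H(U_i)-c_0$. The sequence $H(U_i)$ is nonnegative and nonincreasing, and $H(U_1)\le Cd\log n$ by (\ref{eq:ball}). Counting even and odd indices separately, we find that at most $Cd\log n$ indices are easy.

Suppose that $i$ is not easy. Then $G_i$ has distance at least $0.48$ from the convex set $\cA$ in the uniform norm on $B$. By the Hahn--Banach theorem, there is a signed measure on $B$ of total variation $1$ against which $G_i-h$ has integral at least $0.48$ for every $h\in\cA$. Its absolute value is a probability measure $\nu$ on $B$ with
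\begin{equation}\label{eq:dual}
\norm{G_i-h}_{L_2(\nu)}\ge0.48\qquad\text{for all }h\in\cA .
\end{equation}
Let $\mu_i$ be the law of $x+\epsilon Z$, where $x$ is drawn from $0.98\,\nu+0.01\,\nu_0+0.01\,\delta_0$.

Assume that a network $f$ of width at most $n^{-C}A$ has $\E_{\mu_i}(f-g_i)^2<\frac15$. Under each of the two components of weight $0.01$, the $L_2$ norm of $f$ is at most $\sqrt{20}+1<6$. By Jensen's inequality, the hypotheses of Lemma~\ref{lem:ridge} hold. Let $h\in\cA$ be the function it provides. Jensen's inequality also gives
\[
\norm{\tilde f-G_i}_{L_2(\nu)}\le\sqrt{0.2/0.98}<0.46,
\]
and so $\norm{\tilde f}_{L_2(\nu)}\le2$. On $B$ we have $0\le1-\Theta\le1/\sqrt d$. Therefore
\[
\norm{h-G_i}_{L_2(\nu)}\le0.001+2/\sqrt d+0.46<0.48,
\]
which contradicts (\ref{eq:dual}).
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:rare}]
We return to the original scale. The shell $\{\frac12\le\norm{y}\le1\}$ in $\R^m$ contains a $1/L$-net with at most $(1+2L)^m\le(3L)^m$ points. Let $V:\R^m\to\R^d$ be a uniformly random linear isometry. Each net point $y$ has $\phi(Vy)<2$ with probability at most $p$. So for some $V$, the function $\phi\circ V$ is at least $2$ on the net, and hence at least $1$ on the shell. It thus satisfies Assumption~\ref{as:well} in $\R^m$. Apply Thm.~\ref{thm:main} to the thresholds $g_i\circ V$, and push the resulting measures forward by $V$. The claim follows, since $f\circ V$ is a $2$-layer network of the same width as $f$.
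\end{proof}

\appendix

\section{An Upper Bound for the Cube}\label{sec:cube}

The function $\phi(x)=2\sqrt d\,\norm{x}_\infty$ satisfies Assumption~\ref{as:well} with $L=2\sqrt d$. We approximate its ramps using the Chebyshev approximation of OR \citep{NS}.

\begin{proposition}
Let $g_i$ be a ramp (\ref{eq:ramp}) of this $\phi$. For every probability measure $\mu$, some $2$-layer network $f$ with cosine activation and width $(C\log N)^{C\sqrt d}$ has $\E_\mu(f-g_i)^2\le0.01$.
\end{proposition}

\begin{proof}
Divide $[\frac iN,\frac{i+1}N]$ into $100$ equal intervals. Each corresponds to a range $t\le\norm{x}_\infty\le t'$ with $1+\frac1{100N}\le t'/t\le2$. Let $\beta:\R\to[0,1]$ be the trapezoid that equals $1$ on $[-t,t]$ and $0$ outside $[-t',t']$. In this proof, the norm of a function is the total variation of the measure of which it is the Fourier transform. The norm of $\beta$ is at most $C\log N$.

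Let $s(x)=\sum_j(1-\beta(x_j))\in[0,d]$. Then $s=0$ if $\norm{x}_\infty\le t$, and $s\ge1$ if $\norm{x}_\infty\ge t'$. With $T_r$ the Chebyshev polynomial of degree $r=\lceil8\sqrt d\rceil$, consider
\[
T_r\Big(\frac{d+1-2s(x)}{d-1}\Big)\Big/\,T_r\Big(\frac{d+1}{d-1}\Big).
\]
The denominator is at least $1+2r^2/(d-1)\ge100$. So this function equals $1$ where $s=0$, has modulus at most $0.01$ where $s\ge1$, and lies in $[0,1]$ elsewhere. The absolute values of the coefficients of $T_r$ sum to at most $3^r$, so its norm is at most $A_0=(C\log N)^r$.

The average of the $100$ functions obtained in this way is within $0.02$ of $g_i$ everywhere. It is an expectation of cosine neurons of amplitude at most $A_0$. The mean of $k$ independent samples differs from it by at most $A_0^2/k$ in expected squared $L_2(\mu)$ norm. Taking $k=\lceil2500A_0^2\rceil$ finishes the proof.
\end{proof}

\section{Technical Proofs}\label{sec:technical}

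\subsection{Proof of Lemma~\ref{lem:ridge}}

The formula
\[
\tilde f(z)=\E\Big[f(\epsilon Z)\exp\Big(\frac1\epsilon\sum_jZ_jz_j-\frac1{2\epsilon^2}\sum_jz_j^2\Big)\Big]
\]
extends $\tilde f$ to an entire function on $\mathbb C^d$. By Cauchy--Schwarz, $|\tilde f(z)|\le6\exp(\norm{z}^2/(2\epsilon^2))$. Apply Cauchy's estimate to $s\mapsto\tilde f(sz)$ on the circle $|s|=2$. For $\norm{z}\le4\sqrt d$, it shows that the homogeneous part of $\tilde f$ of degree $j$ has modulus at most $6\cdot2^{-j}e^{32dn^4}\le6\cdot2^{-j}e^{8n^5}$.

Let $q$ be the Taylor polynomial of $\tilde f$ at $0$ of degree $\ell=\lceil n^6\rceil$. On $[-\pi,\pi]^d$ we then have $|q-\tilde f|\le0.001$. By Cauchy's estimate again, $|q|$ and $\norm{\nabla q}$ are at most $12e^{8n^5}$ there.

Gaussian smoothing and Taylor truncation both act on each neuron separately. So $q$ is a sum of $k$ polynomials of degree at most $\ell$, each in one linear form. The kernel $q(x-y)$ therefore has rank at most $k(\ell+1)$. On $[0,\pi]^d$ with the uniform probability measure, its Hilbert--Schmidt norm is $\norm{q}_{L_2(\nu_0)}\le7$. Its singular value decomposition thus has the form
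\[
q(x-y)=\sum_js_j\alpha_j(x)\beta_j(y),\qquad\sum_js_j\le7\sqrt{k(\ell+1)}\le A,
\]
where $s_j\ge0$ and the $\alpha_j,\beta_j$ are real functions of unit norm.

Extend $\alpha_j$ and $\beta_j$ by zero to $\T$, where their norms are $2^{-d/2}$, and put
\[
h(x)=\sum_js_j\,2^d\int_\T\alpha_j(x+y)\beta_j(y)\,dy .
\]
By Parseval and Cauchy--Schwarz, $\norm{h}_W\le\sum_js_j\le A$. For $x\in(-\pi,\pi)^d$, the integrand vanishes unless $y$ and $x+y$ both lie in $[0,\pi]^d$. These $y$ have measure $2^{-d}\Theta(x)$, so $h=\Theta q$. Since $\Theta$ vanishes on the boundary of the cube, $h$ is Lipschitz on $\T$ with constant at most $Cd\,e^{8n^5}$. This is at most $e^A$, because $A\ge n^C$. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

Let $h\in\cA$ satisfy $\sup_B|h-G_i|\le0.48$. By (\ref{eq:G}), we have $h\ge0.51$ on $U_i$ and $h\le0.49$ on $B\setminus U_{i+2}$. Also $|h|\le1.48$ on $B$, and $|h|\le A$ on $\T$.

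We first suppress $h$ outside $B$. Let $\vartheta$ be the periodization of $e^{-d^2\norm{x}^2}$, normalized so that $\vartheta(0)=1$. Its Fourier coefficients are positive, so $\norm{\vartheta}_W=1$ and $0\le\vartheta\le1$. For large $d$ it is $Cd^2$-Lipschitz, at least $0.7$ on $B_{1/(2d)}$, and at most $0.4$ outside $B$. With $r=\lceil100\log A\rceil$, put
\[
\zeta=\sum_{j\ge r/2}\binom rj\vartheta^j(1-\vartheta)^{r-j}.
\]
Then $0\le\zeta\le1$ and $\norm{\zeta}_W\le3^r$. By Hoeffding's inequality, $\zeta\ge1-A^{-2}$ on $B_{1/(2d)}$ and $\zeta\le A^{-2}$ outside $B$. Hence $h\zeta$ is at least $0.509$ on $U_i$, at most $0.49$ outside $U_{i+2}$, and at most $1.48$ in modulus. It is $e^{2A}$-Lipschitz, and its Wiener norm is at most $A_1=A^{112}$. It suffices to approximate $h\zeta$ uniformly within $0.003$.

The Fej\'er mean of $h\zeta$ of order $M=\lceil e^{5A}\rceil$ in each variable differs from it by at most $Ce^{2A}\sqrt{d/M}\le0.001$. This mean can be written as $A_2\,\E\cos(\inner{\xi,x}+\theta)$, where $0\le A_2\le A_1$, the phase $\theta$ is random, and $\xi\in\Z^d$ is random with $\norm{\xi}\le M\sqrt d$. Let $F$ be the average of $k$ independent samples. Both $F$ and its expectation are $A_1M\sqrt d$-Lipschitz. So they are within $0.002$ everywhere, provided they are within $0.001$ on a suitable net of $(CA_1Md)^d\le e^{CdA}$ points. By Hoeffding's inequality and a union bound, this has positive probability for $k=\lceil CdAA_1^2\rceil$. The polynomial $F$ has at most $2k\le A^C$ frequencies. \qed

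\subsection{Proof of Lemma~\ref{lem:comm}}

Clipping the $m_j$ preserves slowness. As the clipping level grows, the matrix entries of the commutator in the Fourier basis converge. So we may assume that the $m_j$ are bounded, and also that $s_j>0$.

Call a bounded operator $S$ \emph{local} if its entry at $(\xi,\xi')$ vanishes unless $\xi-\xi'\in\Lambda$. Multiplication by $F$ is local. If $S$ is local and $m$ is $s$-slow, then $[m,S]$ is local, and we claim that
\begin{equation}\label{eq:bern}
\norm{[m,S]}\le3s\norm{S}.
\end{equation}
Let $\Pi_j$ project onto the frequencies where $js\le m<(j+1)s$. Then $\Pi_jS\Pi_{j'}=0$ for $|j-j'|\ge2$. Write $m=s\sum_j(j+\frac12)\Pi_j+m'$, where $|m'|\le s/2$. Then
\[
[m,S]=s\sum_j\Pi_{j+1}S\Pi_j-s\sum_j\Pi_{j-1}S\Pi_j+[m',S].
\]
Each of the three terms has norm at most $s\norm{S}$, which proves (\ref{eq:bern}).

Iterating (\ref{eq:bern}) bounds every repeated commutator of $F$ with the $m_j$. The identity
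\[
[m,e^{itF}]=i\int_0^te^{iuF}[m,F]\,e^{i(t-u)F}du
\]
and the Leibniz rule then bound the $r$-fold commutator with $e^{itF}$ by $C(1+|t|)^rs_1\cdots s_r$. Since $|F|\le2$, we may take $\eta$ to be compactly supported. Then $\eta(F)=\int\check\eta(t)e^{itF}dt$ for a rapidly decaying function $\check\eta$, and integrating the bound proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:fisher}}

Assume that $\norm{\psi}=1$, and view $\psi$ as a periodic function on $\R^d$. Put $\sigma=d^{1/4}$. Let $u>0$ be such that $u^2$ is the density of $Z/(2\sigma)$. Under the unitary Fourier transform on $\R^d$, the function $\hat u^2$ is the density of $\sigma Z$. Let $v$ be uniform in $[-\pi,\pi)^d$, and put $\psi_v(x)=\psi(x)u(x-v)$. Its Fourier transform is
\[
\widehat{\psi_v}(y)=\sum_{w\in\Z^d}\hat\psi(w)\,e^{-i\inner{y-w,v}}\,\hat u(y-w).
\]
Hence $q(y)=\E_v|\widehat{\psi_v}(y)|^2$ is the density of $\xi+\sigma Z$. By Cauchy--Schwarz, $\norm{\nabla q}^2\le4q\,\E_v\norm{\nabla\widehat{\psi_v}}^2$. By Plancherel, the trace of the Fisher matrix is therefore at most
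\[
4\,\E_v\int_{\R^d}\norm{x}^2|\psi(x)|^2u(x-v)^2dx\ =\ 4\,\E\norm{x_0+2\pi K}^2 .
\]
Here $x_0\in B$ has density $|\psi|^2$ on $\T$, and $K$ is the integer vector with $x_0+2\pi K+Z/(2\sigma)\in[-\pi,\pi)^d$. A coordinate $K_j$ vanishes unless $|Z_j|\ge4\sigma$, and always $|K_j|\le|Z_j|$. So $\E\norm{K}^2\le Cd\,e^{-\sqrt d}$. The trace is thus at most $8/d^2+Cd\,e^{-\sqrt d}\le1/d$. \qed

\end{document}
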